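\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The cost of delayed market information for survival strategies when the
law of i.i.d.\ payoffs is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Zhitlukhin's market model with $N$ short-lived assets when the dates
and total sizes of the payoffs are known and their divisions between the assets
are i.i.d. One investor does not know the payoff law, sees the payoffs at once,
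and learns the state of the market, including his own wealth, with a delay. His
competitors are fully informed. For an arbitrary non-random delay we find an
explicit quantity $\Gamma_T$ such that, if all assets have positive mean
payoffs, he can keep the expected logarithmic loss of relative wealth in $T$
rounds below $(N-1)\Gamma_T+O(1)$. For Arrow securities, on average over the law,
this is optimal up to an additive constant. A strategy that survives under every
law exists if and only if $\Gamma_\infty<\infty$. For Poisson payoffs, a constant
investment rate and a monotone delay $d(t)$, the criterion is
$\int_1^\infty d(t)t^{-2}dt<\infty$.
\end{abstract}

\section{Introduction}

Zhitlukhin \cite{Z} constructed a strategy $\hat\lambda$ that keeps an
investor's share of market wealth away from zero against all competitors. He
also proved that every \emph{basic} strategy with this survival property, that
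is, every such strategy that does not react to the market, is asymptotically
close to $\hat\lambda$. To use $\hat\lambda$, one has to know the law of the
payoffs.

This paper determines how far that requirement can be relaxed when the relative
payoffs are i.i.d. An investor who does not know the law can estimate it from
past payoffs. He can also leave the class of basic strategies and watch the
market, since better informed competitors cannot profit from their knowledge
without showing some of it. We ask how fresh his view of the market must be, and
how much he loses if it is too old.

The answer is given by one formula. Let $\eps_i$ be the ratio of the $i$-th
payoff to the total wealth, and let $I_s$ be the set of rounds $i\ge s$ in which
the investor has not yet seen round $s$. Put
\[
\Gamma_T=\int_0^T\max_{s\ge1}\sum_{i\in I_s}
\frac{\eps_i}{2(2-\eps_i)(i+u)^2}\,du .
\]
Our first result is a lower bound for $N$ Arrow securities. Against any strategy,
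the competitors can make the expected logarithm of the investor's share after $T$
rounds at most $-(N-1)\Gamma_T+O(1)$, on average over a Dirichlet prior on the
law. If $\Gamma_\infty=\infty$, then for almost every law they can drive the share
to zero with probability one. The second result is a strategy that attains the
bound up to an additive constant. The constants are uniform over all non-random
delays, payoff sizes and investment rates. The third result is a necessary and
sufficient condition for the existence of a strategy that survives under every
law. We also carry this condition over to Poisson payoffs.

For example, let $\eps_i$ be constant. An investor who in round $i$ sees the
market up to round $qi$ loses the fraction $(1-\sqrt q)/(1+\sqrt q)$ of what he
would lose, on the logarithmic scale, without seeing it at all. An investor who
reviews the market on a fixed schedule can survive under every law with
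$O(\ln^{2+\eta}T)$ reviews in $T$ rounds, for any $\eta>0$, but not with
$O(\ln^2T)$ reviews.

In the proof of the lower bound, the competitors release their information in
small portions, each at the moment when it will earn most before being noticed.
The matching strategy infers the competitors' old forecasts from the market and
reuses them according to an explicit transport plan.

Section~\ref{s-model} describes the model, and Section~\ref{s-strat} defines and
constructs strategies with delayed information. Section~\ref{s-main} states the
results and compares them with earlier work. The proofs are in
Section~\ref{s-proofs}.

\section{The market model}\label{s-model}

\subsection{Notation}

Coordinates of vectors are written as superscripts, $|x|=\sum_n|x^n|$, and
$\mathbf 1=(1,\ldots,1)$. The standard simplex in $\R^N$ is denoted by $\Sx$.
``Almost every $\theta$'' refers to the Lebesgue measure on $\Sx$, and
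$\Pi_\alpha$ is the Dirichlet distribution on $\Sx$ with all parameters equal to
$\alpha$.

\subsection{Payoffs and wealth}

In the model of \cite{Z} there are $M\ge2$ investors and $N\ge2$ assets. The
wealth of investor $m$ starts from $Y_0^m>0$ and satisfies
\begin{equation}\label{wealth}
dY_t^m=-Y^m_{t-}dV_t+\sum_n
\frac{\lambda_t^{m,n}Y^m_{t-}}{\sum_k\lambda_t^{k,n}Y^k_{t-}}\,dX_t^n,
\end{equation}
with the convention $0/0=1/M$. Here $X$ is the cumulative payoff process, the
non-decreasing process $V$ with $\Delta V<1$ is the cumulative investment rate,
and the portfolios $\lambda^m_t\in\Sx$ are predictable with respect to a
filtration $(\F_t)$. We consider the payoffs
\[
X_t=\sum_{i:\,t_i\le t}\xi_iR_i,\qquad 0<t_1<t_2<\ldots\to\infty,\quad \xi_i>0.
\]
The vectors $R_i\in\Sx$ have a common law $Q$ with mean $\theta$, and $R_i$ is
$\F_{t_i}$-measurable and independent of $\F_{t_i-}$. We call the moment $t_i$
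\emph{round} $i$. We speak of \emph{Arrow securities} if $R_i$ equals the $n$-th
basis vector with probability $\theta^n$, and then write $\P_\theta$, $\E_\theta$.

Except in Theorem~\ref{t-poisson}, the dates $t_i$, the sizes $\xi_i$, the process
$V$ and the initial total wealth $W_0$ are non-random and publicly known. We call
them the \emph{calendar}. The total wealth $W=|Y|$ solves $dW=d|X|-W_-dV$, so the
calendar determines the numbers
\[
\eps_i=\frac{\xi_i}{W_{t_i}}\in(0,1),\qquad
w_i=\frac{\eps_i}{2(2-\eps_i)}\in\Bigl[\frac{\eps_i}4,\frac{\eps_i}2\Bigr].
\]

We call investor 1 \emph{the investor} and the others \emph{the competitors}. Let
$\lambda_i$ be his portfolio in round $i$, and let $r_i=Y^1_{t_i}/W_{t_i}$ be his
relative wealth after it, with $r_0=Y_0^1/W_0$. Let
$\pi_i=\sum_m\lambda^m_{t_i}Y^m_{t_i-}/W_{t_i-}$ be the market portfolio. Relative
wealth is constant between rounds. When the coordinates of $\pi_i$ are positive,
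as they will be in all our arguments, \eqref{wealth} gives
\begin{equation}\label{share}
r_i=r_{i-1}\Bigl(1-\eps_i+\eps_i\sum_nR_i^n\frac{\lambda_i^n}{\pi_i^n}\Bigr).
\end{equation}

In this setting the strategy $\hat\lambda$ of \cite{Z} holds the portfolio
$\theta$, and the process $H$ of \cite{Z} satisfies
$H_{t_i}=\eps_1+\ldots+\eps_i$. Theorem~2 of that paper says that a basic survival
strategy must satisfy $\sum_i\eps_i|\lambda_i-\theta|^2<\infty$.

\section{Survival strategies with delayed information}\label{s-strat}

\subsection{The notion of a delayed strategy}

The \emph{record} of a round consists of the portfolios of all investors in that
round and their wealth after it. Fix a non-decreasing sequence of integers
$0\le\ell_i\le i-1$. A \emph{delayed strategy} specifies $\lambda_i$ as a Borel
function of $R_1,\ldots,R_{i-1}$ and the records of rounds $1,\ldots,\ell_i$. The
function may depend on the calendar, the sequence $\ell$ and the initial capitals,
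but not on $Q$.

The case $\ell_i=0$ gives the basic strategies that learn from payoffs alone, and
$\ell_i=i-1$ means that there is no delay. If the investor reviews the market only
after rounds $T_1<T_2<\ldots$, then $\ell_i=\max\{T_k:T_k<i\}$, where
$\max\emptyset=0$.

The competitors use arbitrary predictable portfolios, which may depend on $Q$ and
on the investor's strategy. This covers competitors who react to the market
without delay, because their realized portfolios are predictable. A delayed
strategy is \emph{survival under $Q$} if $\inf_ir_i>0$ a.s.\ for all such
competitors and all positive initial capitals with sum $W_0$.

\subsection{Two measures of the delay}

For $s\ge1$ define the \emph{window} $I_s=\{i\ge s:\ell_i<s\}$. It consists of the
integers from $s$ to some $e(s)\in[s,\infty]$, and $e(s)$ is non-decreasing. Put
\[
g(u)=\max_{s\ge1}\sum_{i\in I_s}\frac{w_i}{(i+u)^2},\qquad
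\Gamma_T=\int_0^Tg(u)\,du .
\]
To interpret $g$, think of the competitors' knowledge as a private sample from
$Q$. Its $u$-th element reduces their squared estimation error in round $i$ by an
amount proportional to $(i+u)^{-2}$. If they first use it in round $s$, it stays
private during the window $I_s$. So $g(u)$ measures the most they can earn from it.

The second measure is the longest delay so far in the clock $H$:
\[
D_i=\max_{j\le i}h_j,\qquad\text{where}\quad h_j=\sum_{\ell_j<k<j}\eps_k .
\]

\subsection{Construction of two strategies}

Both strategies use the Laplace estimator
\[
\bar\theta_i=\frac{\mathbf 1+R_1+\ldots+R_{i-1}}{N+i-1}.
\]

The first one, $\lambda^\circ$, keeps a stock $z_i$ of observed market portfolios
and tops it up with $\bar\theta_i$ when it runs low. Put $z_1=\bar\theta_1$ and
\begin{equation}\label{stock}
\lambda_i^\circ=\frac{z_i}{|z_i|},\qquad
z_{i+1}=z_i-\eps_i\lambda_i^\circ+\sum_{\ell_i<j\le\ell_{i+1}}\eps_j\pi_j
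+(D_{i+1}-D_i)\bar\theta_{i+1}.
\end{equation}
By induction, $|z_i|=1+D_i-h_i\ge1$ and $z_{i+1}\ge(1-\eps_i)z_i>0$
coordinatewise. Hence $\lambda^\circ$ is a well-defined delayed strategy. It does
not use future values of $\eps$ or $\ell$.

The second strategy, $\lambda^*$, is planned from the whole calendar. It uses the
following weights, which are constructed explicitly in Section~\ref{s-proofs}.

\begin{proposition}\label{p-plan}
There are numbers $p_{ij}\ge0$ and $c_{ij}\in[0,1]$, where $i\ge1$ and
$0\le j\le\ell_i$, such that $c_{i0}=0$ and
\begin{itemize}
\item[(a)] $\sum_jp_{ij}=1$ for all $i\ge1$,
\item[(b)] $\sum_iw_ip_{ij}c_{ij}^2\le w_j$ for all $j\ge1$,
\item[(c)] $\sum_{i\le T}\sum_jw_ip_{ij}(1-c_{ij})^2/(i-j)\le\Gamma_T+1/2$ for all
$T\ge1$.
\end{itemize}
\end{proposition}

For $x\in\R^N$ with $\sum_nx^n=1$ define
\[
\varphi_i(x)=\begin{cases}
x,&\text{if }|x^n-\bar\theta_i^n|\le\frac12i^{-2/5}\bar\theta_i^n\text{ for all }n,\\
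\bar\theta_i,&\text{otherwise.}\end{cases}
\]
This is a point of $\Sx$ whose coordinates are at least $1/(2Ni)$. From the record
of round $j$ the investor computes the market's implied forecast
\[
\mu_j=\varphi_j\bigl(\lambda_j^*+(2-\eps_j)(\pi_j-\lambda_j^*)\bigr).
\]
In round $i$ he updates the available forecasts with the payoffs seen since,
\[
y_{i0}=\bar\theta_i,\qquad
y_{ij}=c_{ij}\mu_j+(1-c_{ij})\frac{R_j+\ldots+R_{i-1}}{i-j}\quad(1\le j\le\ell_i),
\]
and holds the portfolio $\lambda_i^*=\varphi_i\bigl(\sum_jp_{ij}y_{ij}\bigr)$.

\section{Main results}\label{s-main}

\subsection{Statements}

In the first three theorems the calendar and the sequence $\ell$ are arbitrary.
For Arrow securities and a given delayed strategy, let $L_T(\theta)$ be the
supremum of $\E_\theta\ln(1/r_T)$ over the competitors' strategies that are
functions of past payoffs. It is a supremum of polynomials in $\theta$, hence
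measurable.

\begin{theorem}\label{t-lower}
For Arrow securities, any initial capitals and any delayed strategy, the following
claims hold.

\noindent
1) For every $\alpha\ge3$ there is a constant $C$, depending only on $N$ and
$\alpha$, such that for all $T$
\[
\int_\Sx L_T(\theta)\,\Pi_\alpha(d\theta)\ge(N-1)\Gamma_T+\ln\frac{1-r_0}{r_0}-C .
\]
2) If $\Gamma_\infty=\infty$, then for almost every $\theta$ there is a basic
strategy such that, when all competitors use it, $\P_\theta$-a.s.
\[
\lim_{T\to\infty}r_T=0,\qquad\limsup_{T\to\infty}\frac{\ln(1/r_T)}{\Gamma_T}\ge N-1.
\]
\end{theorem}

The next theorem gives the matching upper bound. It is not restricted to Arrow
securities.

\begin{theorem}\label{t-upper}
Suppose $\vartheta=\min_n\theta^n>0$, and put $v=\sum_n\Var(R_1^n)/\theta^n$, so
that $v\le N-1$. If the investor uses $\lambda^*$, then for any competitors and
all $T$
\[
\E\ln\frac1{r_T}\le v\,\Gamma_T+\ln\frac1{r_0}+C\vartheta^{-\kappa},
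\]
where $C$ depends only on $N$, and $\kappa$ is an absolute constant.
\end{theorem}

If $\alpha>\max(3,\kappa)$, then $\vartheta^{-\kappa}$ is $\Pi_\alpha$-integrable.
The two theorems then give
\[
\inf_{\text{delayed strategies}}\int_\Sx L_T(\theta)\,\Pi_\alpha(d\theta)
=(N-1)\Gamma_T+O(1),
\]
where the remainder is bounded in terms of $N$, $\alpha$ and $r_0$ alone.

\begin{theorem}\label{t-crit}
The following conditions are equivalent:
\begin{itemize}
\item[(a)] some delayed strategy is survival under every law $Q$ on $\Sx$;
\item[(b)] some delayed strategy is survival for Arrow securities for all $\theta$
in a set of positive Lebesgue measure;
\item[(c)] $\Gamma_\infty<\infty$;
\item[(d)] $\sum_iD_i/i^2<\infty$.
\end{itemize}
If they hold, then $\lambda^\circ$ is survival under every $Q$, and for any
competitors and all $T$ it satisfies
$\E\ln(r_0/r_T)\le(N-1)\bigl(1+\sum_iD_i/i^2\bigr)$.
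\end{theorem}

For $\ell_i=0$, condition (d) becomes $\sum_i\eps_i/i<\infty$. So learning from
payoffs alone suffices exactly when the clock $H$ is slow enough. In general, (d)
involves the running maximum of the delay. Rare long gaps in observation are
therefore as harmful for survival as a permanent delay of the same length.

The criterion extends to the following model with random dates. Let
$X^1,\ldots,X^N$ be independent Poisson processes with intensities $\theta^n$,
where $\theta\in\Sx$. Let the filtration be generated by $X$, and let
$V_t=\delta t$ with $\delta>0$. The rounds are the jump times of $|X|$. At time $t$
the investor knows the payoffs before $t$ and the records of the rounds that took
place before $t-d(t)$. The non-random functions $d(t)$ and $t-d(t)$ are
non-negative and non-decreasing.

\begin{theorem}\label{t-poisson}
In the Poisson model, if $\int_1^\infty d(t)t^{-2}dt<\infty$, then $\lambda^\circ$
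is survival for every $\theta$. If the integral diverges, then for any strategy
that uses only the information above and does not depend on $\theta$, any initial
capitals and almost every $\theta$, the competitors have a basic strategy under
which $r_i\to0$ a.s.
\end{theorem}

For instance, a delay of order $t/\ln^{1+\eta}t$ with $\eta>0$ permits survival,
and a delay of order $t/\ln t$ does not.

Finally, we evaluate $\Gamma_T$ when $\eps_i=\eps$ is constant. This is the case
in the discrete-time model with unit payoffs, investment rate $\eps$ and
$W_0=1/\eps$.

\begin{proposition}\label{p-examples}
Let $\eps_i=\eps$ for all $i$, and $w=\eps/(4-2\eps)$.
\begin{itemize}
\item[(a)] If $\ell_i=\lfloor qi\rfloor$ with $q\in[0,1)$, then
$\Gamma_T=w\dfrac{1-\sqrt q}{1+\sqrt q}\ln T+O(1)$.
\item[(b)] For reviews at $T_k=2^k$, we have $\Gamma_T=w\log_2(9/8)\ln T+O(1)$.
\item[(c)] If a schedule has $O(\ln^2T)$ reviews up to round $T$, then
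$\Gamma_\infty=\infty$. For every $\eta>0$ there is a schedule with
$O(\ln^{2+\eta}T)$ reviews and $\Gamma_\infty<\infty$.
\end{itemize}
\end{proposition}

\begin{remark}
The delay applies to the investor's own wealth too, since by \eqref{share} it
carries information about $\pi_i$. Theorem~\ref{t-upper} is a bound in
expectation, and we do not claim the corresponding almost sure rate. Optimality of
the factor $v$ is proved only for Arrow securities.
\end{remark}

\subsection{Relation to other results in the literature}

The submartingale method for proving survival, which we use in
Theorem~\ref{t-crit}, is due to Amir, Evstigneev and Schenk-Hopp\'e \cite{AES} and
was extended to continuous time in \cite{Z}. The paper \cite{AES} also gives a
non-basic survival strategy that does not approach $\hat\lambda$; see
\cite[Remark~2]{Z}. Necessary and sufficient conditions for a given strategy to
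survive in related models were found by Tokaeva and Zhitlukhin \cite{TZ} and by
Shatilovich and Tokaeva \cite{ST}. These concern a fixed law, whereas our question
is whether one strategy can survive under all laws.

The closest work on learning is that of Blume and Easley \cite{BE} and of Easley,
Kolumbus and Tardos \cite{EKT}. It shows that a learner with logarithmic regret
can be driven out by a competitor with a more concentrated correct prior. The
underlying rate $\frac{N-1}2\ln T$ goes back to Rissanen \cite{R}; see also Clarke
and Barron \cite{CB}. In our formula it is the case $\ell_i=0$ in the limit
$\eps_i\to1$. To our knowledge, the dependence on the delay in
Theorems~\ref{t-lower}--\ref{t-poisson} has not been determined before, even in
order of magnitude.

Several ideas in the proofs have known sources. That imitation can protect a
player from any rival is the theme of Duersch, Oechssler and Schipper \cite{DOS},
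and traders who form beliefs from prices are studied by Dindo and Massari
\cite{DM}. We claim no novelty for imitation without delay. Gradual use of private
information is familiar from Aumann and Maschler \cite{AM} and Kyle \cite{K}.
Splitting a delayed prediction problem into interleaved undelayed ones is due to
Weinberger and Ordentlich \cite{WO}, and was extended to variable delays by
Joulani, Gy\"orgy and Szepesv\'ari \cite{JGS}. In those papers the outcomes are
delayed, while here the rival's forecasts are. Each stage in the proof of
Proposition~\ref{p-plan} is a weighted form of this splitting, or of Dilworth's
chain decomposition \cite{D} for an interval order.

\section{Proofs}\label{s-proofs}

Put $F_s(u)=\sum_{i\in I_s}w_i/(i+u)^2$ for $u\ge0$.

\begin{lemma}\label{l-window}
The maximum $g(u)=\max_sF_s(u)$ is attained, $g$ is decreasing, and $g(0)<1$. The
largest maximizer $s(u)$ is non-decreasing and right-continuous. For $u>0$, the
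left limit $s(u-)$ is also a maximizer at $u$.
\end{lemma}

\noindent\textbf{Proof.}
Each $F_s$ is positive, continuous and decreasing, and
$F_s\le\sum_{i\ge s}1/(2i^2)$. This bound is less than 1 and tends to zero as
$s\to\infty$. So on a bounded set of $u$ the maximum is over finitely many $s$.

Let $s<s'$. The elements of $I_{s'}\setminus I_s$ are at least $s'$. The elements
of $I_s\setminus I_{s'}$, which include $s$, are less than $s'$. The ratio
$(s'+u)/(i+u)$ is non-decreasing in $u$ for $i\ge s'$ and strictly decreasing for
$i<s'$. Hence $(s'+u)^2(F_{s'}(u)-F_s(u))$ is strictly increasing, and $s(u)$ is
non-decreasing. By continuity, $s(u-)$ and $s(u+)$ are maximizers at $u$. In
particular, $s(u+)=s(u)$. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p-plan}.}
The construction has one stage for $a=0$ and one for each jump point $a>0$ of
$s(\cdot)$. At stage $a$ put $s'=s(a)$ and $e'=e(s')$. If $a=0$, put $s=e=0$. If
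$a>0$, put $s=s(a-)$ and $e=e(s)$. In the latter case $e<\infty$, since otherwise
$I_{s'}$ would be a proper subset of $I_s$ and $s'$ would not be a maximizer.

Lay consecutive half-open intervals $J_i$, $s\le i\le e'$, on the real line
starting from 0. Their lengths are $|J_i|=w_i/(i+a)^2$ for $i\ge1$, and
$|J_0|=g(0)$. Let $L$ be the total length. The intervals with $s\le i\le e$ fill
$[0,g(a))$, and those with $s'\le i\le e'$ fill $[L-g(a),L)$. So the shift by
$g(a)$ maps $\bigcup_{s\le j<s'}J_j$ onto $\bigcup_{e<i\le e'}J_i$. For these $j$
and $i$, let
\[
f_{ij}=\bigl|J_i\cap(J_j+g(a))\bigr| .
\]
If $f_{ij}>0$, then $j\le\ell_i$. Indeed, $j\le i$, and if $\ell_i<j$, then
$j,\ldots,i$ all belong to $I_j$. In that case $J_j\cup\ldots\cup J_i$ is a
half-open interval of length at most $g(a)$, which cannot contain two points at
distance $g(a)$. For the pairs with $f_{ij}>0$ put
\[
p_{ij}=\frac{f_{ij}}{|J_i|},\qquad c_{ij}=\frac{j+a}{i+a}.
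\]

Each index plays the role of $i$ in at most one stage, and the role of $j$ in at
most one stage. Suppose some $i\ge1$ is never reached. Then $s(u)$ equals a
constant $s$ for all large $u$, and $e(s)<\infty$. Multiply the inequality
$F_k(u)\le F_s(u)$ by $u^2$ and let $u\to\infty$. This shows that
$\sum_{i\in I_k}w_i\le g_\infty:=\sum_{i\in I_s}w_i$ for all $k$. In this case we
add a final stage, with intervals of lengths $w_i$ for $i\ge s$, and the shift
$g_\infty$. For $j\ge s$ and $i>e(s)$ we define $f_{ij}$ and $p_{ij}$ as before,
and put $c_{ij}=1$. The same argument shows that $f_{ij}>0$ implies $j\le\ell_i$.
All $p_{ij}$, $c_{ij}$ not yet defined are set to zero.

Property (a) holds because $\sum_jf_{ij}=|J_i|$. Property (b) holds because
$\sum_if_{ij}\le|J_j|$ and $w_ip_{ij}c_{ij}^2=w_jf_{ij}/|J_j|$.

The final stage contributes nothing to (c). A pair from a stage $a<\infty$
contributes
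\[
f_{ij}(i-j)=\int_a^\infty k_{ij}(u)\,du,\qquad
k_{ij}(u)=f_{ij}\Bigl[\Bigl(\frac{i+a}{i+u}\Bigr)^2-\Bigl(\frac{j+a}{j+u}\Bigr)^2\Bigr]\ge0 .
\]
For fixed $u>0$, the sum of $k_{ij}(u)$ over all pairs from the stages $a\le u$ is
\[
\sum_{1\le i\le e(s(u))}\frac{w_i}{(i+u)^2}-\sum_{1\le j<s(u)}\frac{w_j}{(j+u)^2}=g(u).
\]
The sum over those pairs with $i\le T$ is therefore at most $g(u)$. It is also at
most $\sum_{i\le T}w_i/(i+u)^2\le T/(2u^2)$. Integrating the first bound over
$(0,T]$ and the second over $(T,\infty)$ gives (c). \qed

\bigskip
The lower bound needs two elementary inequalities.

\begin{lemma}\label{l-round}
Let $\beta,\gamma\in(0,1)$, $w=\frac{1-\beta}{2(1+\beta)}$ and
$Z(x)=\frac{x+\beta}{\beta x+1}$. Then for all $x\ge0$
\[
\frac{1-Z(x)^\gamma}{\gamma}+2w(x-1)\ge(1-\gamma)\,w\,\frac{(x-1)^2}{x\vee1}.
\]
\end{lemma}

\noindent\textbf{Proof.}
Let $x\ge1$. Then $Z\le x$. Since $(x+\beta)(\beta x+1)\ge(1+\beta)^2x$, we also
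have
\[
\frac{Z'}{Z}=\frac{1-\beta^2}{(x+\beta)(\beta x+1)}\le\frac{2w}x .
\]
So the derivative of the left-hand side is at least
$2w(1-x^{\gamma-1})\ge2w(1-\gamma)(1-1/x)$. The claim follows from
$\int_1^x(1-1/t)\,dt\ge(x-1)^2/(2x)$.

Now let $x=1-t\le1$. Then
\[
1-Z=\frac{2wt}{1-\beta t/(1+\beta)}\ge2wt+\frac{2\beta}{1+\beta}wt^2 .
\]
The binomial series gives $(1-Z^\gamma)/\gamma\ge(1-Z)+(1-\gamma)(1-Z)^2/2$. Hence
the left-hand side is at least
$(1-\gamma)wt^2\bigl(\frac{2\beta}{1+\beta}+2w\bigr)=(1-\gamma)wt^2$. \qed

\begin{lemma}\label{l-trunc}
Let a random variable $\eta$ have mean $\rho$, and suppose that
$\Var\eta\le\sigma^2/4$ and $\E(\eta-\rho)^4\le16\sigma^4$ for some $\sigma>0$.
Then for all $y\in\R$ and $K\ge3$
\[
\E\bigl(|\eta-y|\wedge K\sigma\bigr)^2\ge\Var\eta-256\,\sigma^2/K^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Suppose $|y-\rho|\le K\sigma/2$. The truncation acts only where
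$|\eta-\rho|>K\sigma/2$, and there
$(\eta-y)^2\le4(\eta-\rho)^2\le16(\eta-\rho)^4/(K\sigma)^2$. Since
$\E(\eta-y)^2\ge\Var\eta$, the claim follows.

If $|y-\rho|>K\sigma/2$, then Chebyshev's inequality gives
$|\eta-y|\ge K\sigma/4$ with probability at least $1-4/K^2$. The expectation is
then at least $(K^2-4)\sigma^2/16\ge\Var\eta$. \qed

\bigskip
We now describe the competitors. Fix $\alpha\ge3$ and put $A=N\alpha-1$. On an
auxiliary probability space, let $\theta$ have the distribution $\Pi_\alpha$. Given
$\theta$, let $R_1,R_2,\ldots$ and $R_1',R_2',\ldots$ be independent Arrow vectors
with mean $\theta$. Until the end of the proof of Lemma~\ref{l-main}, $\E$ and
``a.s.''\ refer to this space. Put
\[
\G_{i,k}=\sigma(R_1,\ldots,R_{i-1},R'_1,\ldots,R'_k),
\]
\[
m_{i,k}=\E(\theta\mid\G_{i,k})
=\frac{\alpha\mathbf 1+\sum_{j<i}R_j+\sum_{j\le k}R_j'}{A+i+k}.
\]
We allow $k=\infty$, in which case $m_{i,\infty}=\theta$ a.s.

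Take a non-random sequence $0=k_0\le k_1\le\ldots$ with values in
$\{0,1,\ldots,\infty\}$. In round $i$ let every competitor hold
\begin{equation}\label{rival}
\tilde\lambda_i=\frac{\beta_i\lambda_i+\nu_i}{1+\beta_i},\qquad
\text{where}\quad\beta_i=1-\eps_i,\quad\nu_i=m_{i,k_i}.
\end{equation}
By induction, the record of round $j$ is $\G_{j+1,k_j}$-measurable, and
$\lambda_i$ is $\G_{i,k_{\ell_i}}$-measurable. Define
\[
\sigma_i^2=\frac1{A+i+k_{\ell_i}}-\frac1{A+i+k_i}\le\frac1i,\qquad
S_T=\sum_{i\le T}w_i\sigma_i^2 .
\]

\begin{lemma}\label{l-main}
Against the strategy \eqref{rival}, any delayed strategy satisfies
\[
\E\ln\frac1{r_T}\ge(N-1)S_T+\ln\frac{1-r_0}{r_0}-C,
\]
where $C$ depends only on $N$ and $\alpha$. If $S_\infty=\infty$, then a.s.\
$r_T\to0$ and $\limsup_TS_T^{-1}\ln(1/r_T)\ge N-1$.
\end{lemma}

\noindent\textbf{Proof.}
\emph{Step 1: a supermartingale.} Let $O_i=r_i/(1-r_i)$. Suppose asset $n$ pays in
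round $i$. The number $\pi_i^n$ lies between $\lambda_i^n$ and
$\tilde\lambda_i^n$, so \eqref{share} gives
\[
\frac{O_i}{O_{i-1}}
=1+\frac{\eps_i(\lambda_i^n-\tilde\lambda_i^n)}{\beta_i\pi_i^n+\eps_i\tilde\lambda_i^n}
\le1+\frac{\eps_i(\lambda_i^n-\tilde\lambda_i^n)}{\tilde\lambda_i^n}
=Z(\lambda_i^n/\nu_i^n),
\]
where $Z$ is the function from Lemma~\ref{l-round} with $\beta=\beta_i$. Given
$\G_{i,k_i}$, asset $n$ pays with probability $\nu_i^n$. Multiply the inequality
of Lemma~\ref{l-round} at $x=\lambda_i^n/\nu_i^n$ by $\nu_i^n$ and sum over $n$.
The linear terms cancel, and we get
\[
\E\bigl((O_i/O_{i-1})^\gamma\mid\G_{i,k_i}\bigr)\le1-\gamma(1-\gamma)w_i\chi_i,
\qquad\chi_i=\sum_n\frac{(\lambda_i^n-\nu_i^n)^2}{\lambda_i^n\vee\nu_i^n}.
\]
So $O_T^\gamma\exp\bigl(\gamma(1-\gamma)\sum_{i\le T}w_i\chi_i\bigr)$ is a
non-negative supermartingale, and its paths are a.s.\ bounded. Since $r_T\le O_T$,
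for every $\gamma\in(0,1)$
\begin{equation}\label{path}
\inf_T\Bigl(\ln\frac1{r_T}-(1-\gamma)\sum_{i\le T}w_i\chi_i\Bigr)>-\infty
\quad\text{a.s.}
\end{equation}
Applying Jensen's inequality to the same supermartingale and letting $\gamma\to0$,
we also get
\begin{equation}\label{mean}
\E\ln\frac1{r_T}\ge\sum_{i\le T}w_i\E\chi_i-\ln O_0 .
\end{equation}

\emph{Step 2: the investor cannot predict $\nu_i$.} For $K\ge3$ put
$\zeta_i^n=(|\lambda_i^n-\nu_i^n|\wedge K\sigma_i)^2$. We have
$\lambda\vee\nu\le\nu+|\lambda-\nu|$, and $t^2/(\nu+t)$ is increasing in $t\ge0$.
Hence
\begin{equation}\label{chi}
\chi_i\ge\sum_n\frac{\zeta_i^n}{\nu_i^n+K\sigma_i}.
\end{equation}

Let $k_{\ell_i}\le l<k_i$, and put
$\sigma_{i,l}^2=(A+i+l)^{-1}-(A+i+k_i)^{-1}\le\sigma_i^2$. The posterior
distribution of $\theta$ is Dirichlet, so
\[
\Var(\theta^n\mid\G_{i,k})=\frac{m^n_{i,k}(1-m^n_{i,k})}{A+i+k+1}
=\frac{\E(\theta^n(1-\theta^n)\mid\G_{i,k})}{A+i+k}.
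\]
By the law of total variance,
\[
\Var(\nu_i^n\mid\G_{i,l})=\sigma_{i,l}^2\,\E(\theta^n(1-\theta^n)\mid\G_{i,l})
\le\sigma_{i,l}^2/4 .
\]
The increments of the martingale $k\mapsto m^n_{i,k}$ are bounded by
$(A+i+k)^{-1}$, and the squares of these bounds over $l<k\le k_i$ sum to at most
$\sigma_{i,l}^2$. By Azuma's inequality, the conditional probability of
$|\nu_i^n-m^n_{i,l}|>t$ is at most $2\exp(-t^2/(2\sigma_{i,l}^2))$. So the
conditional fourth central moment of $\nu_i^n$ is at most $16\sigma_{i,l}^4$. As
$\lambda_i$ is $\G_{i,l}$-measurable, Lemma~\ref{l-trunc} yields
\begin{equation}\label{zeta}
\E(\zeta_i^n\mid\G_{i,l})\ge\sigma_{i,l}^2\,\E(\Psi^n\mid\G_{i,l}),\qquad
\Psi^n=\theta^n(1-\theta^n)-256/K^2 .
\end{equation}

\emph{Step 3: the bound in expectation.} Suppose $\sigma_i>0$. Take
$l=k_{\ell_i}$ and $K=3i^{1/10}$, and write $\rho=m_{i,l}^n$. We use
$1/y\ge1/\rho-|y-\rho|/\rho^2$, the bound $\zeta_i^n\le K^2\sigma_i^2$, and
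\eqref{zeta} together with
$\E(\theta^n(1-\theta^n)\mid\G_{i,l})\ge\rho(1-\rho)(1-1/i)$. This gives
\begin{align*}
\E\Bigl(\frac{\zeta_i^n}{\nu_i^n+K\sigma_i}\Bigm|\G_{i,l}\Bigr)
&\ge\sigma_i^2(1-\rho)\Bigl(1-\frac1i\Bigr)-\frac{256\sigma_i^2}{K^2\rho}
-\frac{2K^3\sigma_i^3}{\rho^2}\\
&\ge\sigma_i^2(1-\rho)-Ci^{-6/5}\rho^{-2}.
\end{align*}
By Jensen's inequality $\E\rho^{-2}\le\E(\theta^n)^{-2}$, which is finite for
$\alpha\ge3$. Summing over $n$ and using \eqref{chi}, we obtain
$\E\chi_i\ge(N-1)\sigma_i^2-Ci^{-6/5}$. This is trivially true when $\sigma_i=0$ as
well. The first claim now follows from \eqref{mean}.

\emph{Step 4: the almost sure bound.} Let $S_\infty=\infty$ and fix $K\ge3$. For
large $T$ put $U_T^n=S_T^{-1}\sum_{i\le T}w_i\zeta_i^n\in[0,K^2]$. We claim that for
every integrable random variable $\eta\ge0$
\begin{equation}\label{weak}
\liminf_{T\to\infty}\E(\eta U_T^n)\ge\E(\eta\Psi^n).
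\end{equation}
First let $\eta$ be bounded and $\G_{b,b}$-measurable for some $b$. For $i\ge b$
take $l=k_{\ell_i}\vee b$. If $l<k_i$, then \eqref{zeta} applies and
$0\le\sigma_i^2-\sigma_{i,l}^2\le b/i^2$. If $l\ge k_i$, then $\sigma_i^2\le b/i^2$.
In both cases
\[
\E(\eta\zeta_i^n)\ge\sigma_i^2\,\E(\eta\Psi^n)-O(i^{-2}),
\]
and \eqref{weak} follows by summation. The general case follows by approximation
in $L^1$, because $U_T^n$ and $\Psi^n$ are uniformly bounded and the
$\sigma$-algebras $\G_{b,b}$ generate $\sigma(\theta,R,R')$ up to null sets.

Put $U_T=\sum_nU_T^n/\theta^n$. It is dominated by the integrable variable
$K^2\sum_n1/\theta^n$. For an event $B$, apply \eqref{weak} with
$\eta=\mathrm I_B/\theta^n$, sum over $n$, and use the reverse Fatou lemma:
\[
\E\bigl(\mathrm I_B\limsup_TU_T\bigr)\ge
\E\Bigl(\mathrm I_B\Bigl(N-1-\frac{256}{K^2}\sum_n\frac1{\theta^n}\Bigr)\Bigr).
\]
Since $B$ is arbitrary, $\limsup_TU_T\ge N-1-256K^{-2}\sum_n1/\theta^n$ a.s. By
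martingale convergence, $\nu_i^n+K\sigma_i\to\theta^n$ a.s. So \eqref{chi} gives
$\limsup_TS_T^{-1}\sum_{i\le T}w_i\chi_i\ge\limsup_TU_T$. Letting $K\to\infty$, we
find
\[
\limsup_{T\to\infty}S_T^{-1}\sum_{i\le T}w_i\chi_i\ge N-1\quad\text{a.s.}
\]
In particular $\sum_iw_i\chi_i=\infty$, so $r_T\to0$ by \eqref{path}. Letting
$\gamma\to0$ along a sequence in \eqref{path} gives the last claim. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t-lower}.}
Let the competitors start to use $R_k'$ in round $s(A+k)$, that is, take
\[
k_i=\#\{k\ge1:s(A+k)\le i\}.
\]
By Lemma~\ref{l-window}, the inequalities $k_{\ell_i}<k\le k_i$ hold if and only if
$i\in I_{s(A+k)}$. Also $\sigma_i^2\ge\sum_{k_{\ell_i}<k\le k_i}(A+i+k)^{-2}$.
Therefore
\[
S_T\ge\sum_{k=1}^T\ \sum_{i\in I_{s(A+k)},\ i\le T}\frac{w_i}{(i+A+k)^2}
\ge\sum_{k=1}^T\Bigl(g(A+k)-\frac1{2T}\Bigr)\ge\Gamma_T-A-\frac32,
\]
where the last step uses that $g$ is decreasing and less than 1.

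For fixed values of $\theta$ and $(R'_k)$, the payoffs have the law $\P_\theta$,
and $\tilde\lambda_i$ is a function of $R_1,\ldots,R_{i-1}$. So $\tilde\lambda$ is
then a basic strategy, and the conditional expectation of $\ln(1/r_T)$ is at most
$L_T(\theta)$. Both claims follow from Lemma~\ref{l-main} and Fubini's theorem.
\qed

\bigskip
In the next two proofs we use the following consequence of \eqref{share} and the
concavity of the logarithm:
\begin{equation}\label{jensen}
\ln\frac{r_i}{r_{i-1}}\ge\sum_nR_i^n\ln\Bigl(1-\eps_i+\eps_i\frac{\lambda_i^n}{\pi_i^n}\Bigr)
\ge\eps_i\sum_nR_i^n\ln\frac{\lambda_i^n}{\pi_i^n}.
\end{equation}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t-upper}.}
In this proof $\lambda_i=\lambda_i^*$,
$\langle x,y\rangle=\sum_nx^ny^n/\theta^n$ and $\|x\|^2=\langle x,x\rangle$. Thus
$v=\E\|R_1-\theta\|^2\le\sum_n(1-\theta^n)=N-1$. The letters $C$ and $i_0$ denote
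quantities bounded by a constant depending on $N$ times an absolute power of
$1/\vartheta$. They may increase from line to line.

\emph{Step 1: the map $\varphi_i$.} Let $B_i\in\F_{t_i-}$ be the event that
$|\bar\theta_i^n-\theta^n|\le i^{-9/20}$ for all $n$. By Hoeffding's inequality,
$\P(B_i^c)\le Ci^{-2}$. Put $\rho_i=2\sqrt{N/\vartheta}\;i^{-2/5}$. On $B_i$, for
$i\ge i_0$ and every $x$ with $\sum_nx^n=1$,
\begin{equation}\label{clip}
\|\varphi_i(x)-\theta\|\le\rho_i,\qquad\|\varphi_i(x)-\theta\|\le\|x-\theta\| .
\end{equation}
The first inequality follows from the definitions. For the second, suppose
$\varphi_i(x)\ne x$. Then some coordinate of $x-\theta$ exceeds
$\vartheta i^{-2/5}/4$ in absolute value, while
$\|\bar\theta_i-\theta\|\le\sqrt{N/\vartheta}\;i^{-9/20}$, which is smaller for
$i\ge i_0$. We also always have $\|\varphi_i(x)-\theta\|^2\le2/\vartheta$.

\emph{Step 2: one round.} Fix $i$ and omit it from the notation. By
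\eqref{jensen}, the conditional expectation of $\ln(r_i/r_{i-1})$ given
$\F_{t_i-}$ is at least
\[
\Phi(\pi)=\sum_n\theta^n\ln(1-\eps+\eps\lambda^n/\pi^n).
\]
The function $\Phi$ is convex, $\Phi(\lambda)=0$, and $\Phi\ge-\ln(2Ni)$. We show
that on $B_i$, for $i\ge i_0$,
\begin{equation}\label{drift}
\Phi(\pi)\ge w\bigl(\|\mu-\theta\|^2-\|\lambda-\theta\|^2\bigr)-Ci^{-6/5}.
\end{equation}

With $u_n=\pi^n/\lambda^n-1$, the $n$-th logarithm in $\Phi$ equals
$\ln(1+(1-\eps)u_n)-\ln(1+u_n)$. For $|u_n|\le1/2$, the power series shows that it
differs from $-\eps u_n+\eps(2-\eps)u_n^2/2$ by at most $2\eps|u_n|^3$.

Suppose $\|\pi-\lambda\|\le3\rho$. Then $|u_n|$ and $|\lambda^n/\theta^n-1|$ are at
most $Ci^{-2/5}$. Using $\sum_n\lambda^nu_n=0$ and $\eps\le4w$, we obtain
\begin{equation}\label{taylor}
\begin{split}
\Phi(\pi)&\ge\eps\langle\lambda-\theta,\pi-\lambda\rangle
+\frac{\eps(2-\eps)}2\|\pi-\lambda\|^2-Cwi^{-6/5}\\
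&=w\bigl(\|x-\theta\|^2-\|\lambda-\theta\|^2-Ci^{-6/5}\bigr),
\end{split}
\end{equation}
where $x=\lambda+(2-\eps)(\pi-\lambda)$. Since $\mu=\varphi_i(x)$, inequality
\eqref{drift} follows from \eqref{clip}.

If $\|\pi-\lambda\|=3\rho$, then $\|x-\theta\|\ge2\rho$, and \eqref{taylor} gives
$\Phi(\pi)\ge w\rho^2$ for $i\ge i_0$. By convexity and $\Phi(\lambda)=0$, the same
bound holds when $\|\pi-\lambda\|>3\rho$. As $\|\mu-\theta\|\le\rho$, this proves
\eqref{drift} in the remaining case.

Outside $B_i$, or for $i<i_0$, inequality \eqref{drift} fails by at most
$\ln(2Ni)+1/\vartheta$. Taking expectations and summing, we find
\begin{equation}\label{quad}
\E\ln\frac{r_0}{r_T}\le\sum_{i\le T}w_i
\bigl(\E\|\lambda_i-\theta\|^2-\E\|\mu_i-\theta\|^2\bigr)+C .
\end{equation}

\emph{Step 3: summation.} For $j\ge1$ the vector $\mu_j$ is
$\F_{t_j-}$-measurable, so it is independent of $R_j,\ldots,R_{i-1}$. Hence
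\[
\E\|y_{ij}-\theta\|^2=c_{ij}^2\,\E\|\mu_j-\theta\|^2+v\,\frac{(1-c_{ij})^2}{i-j}.
\]
Also $\E\|y_{i0}-\theta\|^2\le v/i+C/i^2$. By Step~1, the convexity of
$\|\cdot\|^2$ and Proposition~\ref{p-plan},
\begin{align*}
\sum_{i\le T}w_i\E\|\lambda_i-\theta\|^2
&\le\sum_{i\le T}\sum_jw_ip_{ij}\E\|y_{ij}-\theta\|^2+C\\
&\le\sum_{1\le j\le T}w_j\E\|\mu_j-\theta\|^2+v\,\Gamma_T+C .
\end{align*}
Substituting this in \eqref{quad} completes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t-crit}.}
Clearly (a) implies (b), and (b) implies (c) by Theorem~\ref{t-lower}. For
$j\le i$, all $k$ with $\ell_j<k<j$ belong to $I_{\ell_j+1}$ and satisfy
$w_k/(k+i)^2\ge\eps_k/(16i^2)$. Hence $g(i)\ge D_i/(16i^2)$ and
$\sum_iD_i/i^2\le16\,\Gamma_\infty$. So (c) implies (d).

Assume (d) and let $\lambda=\lambda^\circ$. Put
$\KL(x)=\sum_n\theta^n\ln(\theta^n/x^n)$, omitting the terms with $\theta^n=0$.
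This function is convex and non-negative on $\Sx$. Therefore
$\psi(z)=|z|\KL(z/|z|)$ is non-negative and subadditive on vectors with positive
coordinates. By \eqref{stock},
\[
\psi(z_{i+1})\le\psi(z_i)-\eps_i\KL(\lambda_i)
+\sum_{\ell_i<j\le\ell_{i+1}}\eps_j\KL(\pi_j)+(D_{i+1}-D_i)\KL(\bar\theta_{i+1}).
\]
Summing, we get for all $T$
\begin{equation}\label{Xi}
\sum_{i\le T}\eps_i\bigl(\KL(\lambda_i)-\KL(\pi_i)\bigr)\le
\Xi:=\KL(\bar\theta_1)+\sum_{i\ge2}(D_i-D_{i-1})\KL(\bar\theta_i).
\end{equation}

We bound $\E\,\Xi$ by the standard estimate for the Laplace estimator. Since
$t^x\le1-x+xt$ for $t,x\in[0,1]$, for $\theta^n>0$ we have
\[
\E\frac1{1+R_1^n+\ldots+R^n_{i-1}}\le\int_0^1(1-\theta^n+\theta^nt)^{i-1}dt
\le\frac1{i\theta^n}.
\]
Jensen's inequality then gives
$\E\KL(\bar\theta_i)\le\ln\frac{N+i-1}i\le\frac{N-1}i$. Writing
$1/i=\sum_{k\ge i}1/(k(k+1))$ and changing the order of summation, we obtain
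\[
\E\,\Xi\le(N-1)\Bigl(1+\sum_iD_i/i^2\Bigr)<\infty .
\]

Let $\Lambda_T$ be the sum of $\ln r_T$ and the left-hand side of \eqref{Xi}. For
each $i$, the number $r_i$ and the coordinates of $\lambda_i$ and $\pi_i$ are
bounded below by positive constants, so $\Lambda_T$ is integrable. By
\eqref{jensen}, it is a submartingale. Since $\Lambda_T\le\Xi$, it converges a.s.\
to a finite limit. Finally, $\ln r_T\ge\Lambda_T-\Xi$. Hence $\inf_Tr_T>0$ a.s.\
and $\E\ln r_T\ge\ln r_0-\E\,\Xi$. \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t-poisson}.}
Conditionally on the jump times $t_i$ of $|X|$, we are in the model of
Section~\ref{s-model} with Arrow securities and
\[
\eps_i=1/W_{t_i},\qquad\ell_i=\#\{j:t_j<t_i-d(t_i)\}.
\]
The value of a predictable process at $t_i$ is a.s.\ a Borel function of
$t_1,\ldots,t_i$ and $R_1,\ldots,R_{i-1}$. Conversely, any sequence of such
functions defines a predictable process, if on $(t_{i-1},t_i]$ we substitute $t$
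for $t_i$. The portfolios $\lambda_i^\circ$ are of this form. So are the portfolios
\eqref{rival} with $k_i=i$ and fixed $(R_k')$. By Theorem~\ref{t-crit},
Lemma~\ref{l-main} and Fubini's theorem, it is enough to prove two things:
$\sum_iD_i/i^2<\infty$ a.s.\ if the integral converges, and $S_\infty=\infty$ a.s.\
for $k_i=i$ if it diverges.

Apply Chernoff's bound and the Borel--Cantelli lemma to intervals with integer
endpoints. We find that a.s., for all large $t$, every subinterval of $[0,t]$ of
length $y$ contains between $y/2-C\ln t$ and $2y+C\ln t$ jump times. Since
$t_i/i\to1$, for all large $i$
\[
\tfrac12d(i/2)-C\ln i\le i-\ell_i\le2d(2i)+C\ln i .
\]
As $h_i\le i-\ell_i$, the right inequality settles the convergent case.

For the divergent case, note that
$W_{t_i}=1+e^{-\delta(t_i-t_{i-1})}W_{t_{i-1}}$. This recursion has a stationary
ergodic solution with mean $(1+\delta)/\delta$, and its difference from $W_{t_i}$
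tends to zero. So $\sum_{i\le n}W_{t_i}=O(n)$ a.s. By the Cauchy--Schwarz
inequality, $\sum_{n<i\le2n}\eps_i\ge cn$ for all $n$, with a random $c>0$. Since
$\sigma_i^2\ge(i-\ell_i)/(A+2i)^2$, there are $c',C'>0$ such that for all large $n$
\[
S_{2n}-S_n\ge c'\bigl(d(n/2)-C'\ln n\bigr)/n .
\]
The sum of the right-hand sides over $n=2^k$ is infinite when the integral
diverges. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{p-examples}.}
(a) Here $I_s=\{i:s\le i<s/q\}$, where $s/0=\infty$. Uniformly in $s$,
\[
F_s(u)=w\Bigl(\frac1{s+u}-\frac1{s/q+u}\Bigr)+O(u^{-2}).
\]
The expression in brackets has $s$-derivative $O(u^{-2})$. Its maximum over real
$s\ge0$ is attained at $s=u\sqrt q$ and equals
$u^{-1}(1-\sqrt q)/(1+\sqrt q)$. Integration over $u\in[1,T]$ gives the claim.

(b) Apart from the first one, the maximal windows are the blocks $(t,2t]$ with
$t=2^k$. Such a block gives $w\bigl((t+u)^{-1}-(2t+u)^{-1}\bigr)+O(u^{-2})$. Among
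the powers of two, the main term is largest when $t\le u\le2t$. Its integral over
this range of $u$ is $w\ln(9/8)$, and there are $\log_2T+O(1)$ such ranges in
$[1,T]$.

(c) If there are $n_j$ reviews in $(2^j,2^{j+1}]$, then
$D_{2^{j+1}}\ge\eps(2^j/(n_j+1)-1)$. So $\sum_iD_i/i^2$ diverges whenever
$\sum_j1/(n_j+1)$ does. If $\sum_{j\le J}n_j=O(J^2)$, the Cauchy--Schwarz
inequality shows that $\sum_{J<j\le2J}1/(n_j+1)$ stays bounded away from zero, so
the series diverges. On the other hand, place $\lceil j^{1+\eta}\rceil$ evenly
spaced reviews in $(2^j,2^{j+1}]$ for all large $j$. This schedule has
$O(\ln^{2+\eta}T)$ reviews up to round $T$, and $D_i=O(i/\ln^{1+\eta}i)$. Both
claims now follow from Theorem~\ref{t-crit}. \qed

\end{document}
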